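# ENERGY DUALITY: EXACT LIMITS ON PREDICTION AND OVER-SMOOTHING IN LIPSCHITZ HYPERGRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Energy arguments show when a deep hypergraph neural network (HGNN) must lose variation among its node representations, but not what the network can still predict. We answer this question for networks with fixed linear aggregation and layer-dependent, Euclidean 1-Lipschitz row maps of unrestricted width. We assume that the row maps are positively homogeneous or that the aggregation takes means. First, we prove that energy is the only obstruction: a target is an output of some such network if and only if no sequence of energies from the cone generated by operator-relative energies excludes it. Second, for targets in this class, we determine the exact minimax squared prediction error under norm-bounded label noise. It is the value of an optimization over the same energies, and label propagation comes arbitrarily close to it. Third, for shared-incidence mean aggregation on a connected hypergraph without residuals, we identify the collapse subspace at every per-layer Lipschitz budget $s\ge1$. It is the color-refinement closure of the eigenvectors that are computable from the input and have eigenvalue at least $1/s$. This gives the exact exponential rate at which the best classification margin decays. HGNNs with one ReLU per aggregation attain that rate.

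## 1 INTRODUCTION

An HGNN alternates between aggregating features along node–hyperedge incidences and transforming each feature vector by a shared map. Aggregation reduces variation, and after many layers nodes with different labels may receive nearly equal representations. The standard analysis of this *over-smoothing* exhibits an energy that every layer contracts (Oono & Suzuki, 2020; Cai & Wang, 2020; Chen et al., 2022).

Anonymous (2026) showed that the energy should depend on the propagation operator. Their operator-relative energy decays exponentially when $s\lambda_2<1$, where $s$ bounds the gain of a layer and $\lambda_2$ is the second eigenvalue. Under suitable conditions it stays positive when initial residuals are added. They leave open how energy relates to class separation or prediction error. A decay bound says nothing once $s\lambda_2\ge1$, and a positive energy may consist of variation unrelated to the labels. Two questions remain: *(1) Do energies determine what a nonlinear network can compute, and how well its outputs can be predicted from labeled nodes? (2) Which distinctions between nodes can survive at large depth when the decay condition fails?*

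We answer the first question by letting the energy change from stage to stage. A sequence of energies that is compatible with the aggregation restricts the output of every network. We prove that these restrictions are exhaustive. To answer the second, we combine the spectrum with color refinement. A network can carry slow eigenvectors through most of its depth and reconstruct finer distinctions from them in its last layers. We prove that no other strategy achieves a better exponential rate.

We make three contributions, all for fixed aggregation and the Lipschitz networks defined in Section 3.

1. **A converse to energy decay.** Theorem 4.3 characterizes the attainable outputs by energy inequalities, at every depth and with or without residuals. Minimizing a convex loss over these networks is therefore a convex program of polynomial size.
2. **An exact formula for prediction error.** Theorem 4.5 expresses the minimax squared error under norm-bounded label noise through energies. No learning algorithm has a smaller worst-case error than label propagation with optimally chosen weights.
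3. **The collapse subspace at every budget.** For connected shared-incidence mean aggregation without residuals, Theorem 4.7 determines which signals survive at each budget $s\ge 1$, and the decay rate of the best margin for each labeling. Proposition 4.9 shows that initial residuals replace this decay by a positive floor.

## 2 RELATED WORK

**Over-smoothing and prediction.** Sufficient conditions for collapse are known for graph and hypergraph convolutions and for attention (Wu et al., 2023). Zhang et al. (2026) show that common energies can be poor indicators of accuracy. Keriven (2022) relates smoothing to test risk for linear networks on a random graph model, and Scholkemper et al. (2025) describe the subspaces retained by linearized networks. Our results are two-sided, concern nonlinear networks, and hold on a given hypergraph. Color refinement describes expressivity without norm constraints (Morris et al., 2019; Xu et al., 2019). Theorem 4.7 determines how much of that expressivity a norm budget retains. Its upper bound uses contraction toward a partition subspace, as in cluster synchronization (Pham & Slotine, 2007).

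**Lipschitz networks and convex formulations.** Goujon (2026) and Murari et al. (2026) proved that ReLU networks with biases and spectral norms at most one approximate every Euclidean 1-Lipschitz map. We need a finite interpolation version that also covers bias-free maps, and prove it in Lemma A.1. We claim no novelty for universality itself. Pilanci & Ergen (2020) give convex programs for two-layer networks, and Cohen et al. (2026) convexify graph networks by kernel relaxation and layer-wise training. Our formulation is exact and joint over all layers. Its method, interpolation constraints on a Gram matrix followed by duality, comes from performance estimation (Ryu et al., 2020). A related converse appears in control theory (Kharitenko & Scherer, 2024).

**Optimality of label propagation.** Label propagation (Zhu et al., 2003) and Laplacian smoothing have optimality guarantees when smoothness is assumed in a prescribed energy (Green et al., 2021; Foucart et al., 2023). The underlying worst-case theorem for a single ellipsoid is due to Melkman & Micchelli (1979). Our target class is instead defined by a nonlinear architecture, and is an intersection of infinitely many ellipsoidal constraints. We retain exactness by replacing vectors with their norms, a device from the theory of Dirichlet forms (Beurling & Deny, 1958) and semidefinite relaxation (Kim & Kojima, 2003).

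## 3 PROBLEM FORMULATION

Consider a hypergraph with $n$ nodes, $m$ hyperedges and input features $X\in\mathbb R^{n\times d}$. Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times m}$ be fixed aggregation matrices, and let $P=BA$. A network of depth $L$ computes

$$
X^{(0)}=\phi_0(X),\qquad Z^{(l)}=\phi_{E,l}\big(AX^{(l)}\big),\qquad X^{(l+1)}=\phi_{V,l}\big((1-\alpha)BZ^{(l)}+\alpha X^{(0)}\big) \tag{1}
$$

and outputs $X^{(L)}$. Here $0\le\alpha<1$, and the network is *plain* if $\alpha=0$. Each $\phi$ applies one map to every row and includes any channel weights or readout. Widths are arbitrary, and matrices are padded with zero columns when added.

A row map is *admissible* if it is 1-Lipschitz in the Euclidean norm and meets the requirement of the chosen setting. The two settings follow Theorem 4.4 of Anonymous (2026).

- **Homogeneous setting.** Row maps satisfy $\phi(tx)=t\phi(x)$ for $t\ge0$. The aggregation is arbitrary.
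- **Mean setting.** The aggregation satisfies $A\mathbf 1=\mathbf 1$ and $B\mathbf 1=\mathbf 1$. Row maps need not be homogeneous.

A *ReLU block* is a finite multilayer perceptron. In the mean setting it has biases and ReLU activations. In the homogeneous setting it has no biases, and each hidden channel uses either ReLU or the identity. Its *gain* is the product of the spectral norms of its weights.

**General wiring.** Numbering the stages $k=0,\dots,N$, with $N=2L$, puts Equation (1) in the form

$$
U_0=X,\qquad F_k=\phi_k(U_k),\qquad U_k=\sum_{j<k}T_{kj}F_j\quad(k\ge1). \tag{2}
$$

Theorems 4.3 and 4.5 hold for any $N\ge1$ and any fixed matrices $T_{kj}$, provided each has constant row sums in the mean setting. They therefore cover other skip connections. They also cover other Lipschitz bounds, since allowing constant $s_k$ at stage $k$ amounts to multiplying $U_k$ by $s_k$.

Let $r$ be the total number of rows of $F_0,\dots,F_N$. Write $\mathcal Y_q\subseteq\mathbb R^{n\times q}$ for the set of $q$-channel outputs $F_N$ of admissible networks on the input $X$.

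**Shared incidence.** For the results on large depth we assume a connected hypergraph and the shared-incidence factorization of Anonymous (2026). By their Proposition 4.3, there are positive node and hyperedge weights for which $B$ is the adjoint of $A$. The eigenvalues of $P$ then satisfy $\lambda_1>\lambda_2\ge\dots\ge0$, and $\lambda_1$ has a positive eigenvector $\psi$. We write $\operatorname{dist}(F,\mathcal W)$ for the weighted Frobenius distance from $F$ to the matrices with columns in a subspace $\mathcal W$.

**A motivating example.** Take the cells of a grid as nodes, with distinct input features. Use its rows as hyperedges of weight $p\in(1/2,1)$ and its columns as hyperedges of weight $1-p$. Apply random-walk aggregation and label the cells like a checkerboard. The known energy bound limits the margin at depth $L$ to $O(p^L)$, and a linear network cannot achieve any positive margin. Section 5 shows that the best nonlinear network has margin $\Theta((1-p)^L)$.

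## 4 MAIN RESULTS

We begin with the objects that take the place of a single energy. Proofs appear in Appendix A.

**Definition 4.1 (Energy certificate).** An *energy* is a finite sum

$$
\mathcal Q(F)=\sum_t\|a_tf_{i_t}-b_tf_{j_t}\|_2^2,\qquad a_t,b_t\ge0,
$$

where $f_i$ is row $i$ of $F$. In the mean setting we require $a_t=b_t$. A *certificate* is a sequence of energies $\mathcal Q_0,\dots,\mathcal Q_N$, one per stage, such that

$$
\sum_{k=1}^N\mathcal Q_k\Big(\sum_{j<k}T_{kj}x_j\Big)\le\sum_{k=0}^{N-1}\mathcal Q_k(x_k)\qquad\text{for all vectors }x_0,\dots,x_{N-1}. \tag{3}
$$

Condition (3) involves only the linear aggregation. For a plain network it reads $\mathcal Q_k(T_{k,k-1}x)\le\mathcal Q_{k-1}(x)$ for every $k$.

*Remark 4.2.* The operator-relative energy $\mathcal E_P$ is a nonnegative combination of terms $\|f_i/\psi_i-f_j/\psi_j\|^2$. Conversely, for $a,b>0$ and $i\ne j$, the term $\|af_i-bf_j\|^2$ is a multiple of the operator-relative energy of $I-\eta zz^\top$, where $z=ae_i-be_j$ and $\eta>0$ is small. On two or more rows, the energies of the homogeneous setting thus form the closed convex cone generated by operator-relative energies. In the mean setting they are weighted Dirichlet energies. The decay theorem of Anonymous (2026) corresponds to one certificate: $\mathcal Q_k$ is $\lambda_2^{N-k}$ times their node or hyperedge energy.

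**Theorem 4.3 (Energy duality).** *In either setting, the following are equivalent for $Y\in\mathbb R^{n\times q}$.*

*(i) $Y\in\mathcal Y_q$.*

*(ii) Every certificate satisfies $\mathcal Q_N(Y)\le\mathcal Q_0(X)$.*

*(iii) For every $\varepsilon\in(0,1)$, $Y$ is the exact output of a network whose row maps are ReLU blocks of gain at most $1+\varepsilon$.*

*In (iii), the messages $F_0,\dots,F_{N-1}$ can be taken to have $O(\varepsilon^{-2}\log r)$ channels. The internal size of the blocks is unrestricted.*

Consequently, the best attainable loss can be computed without optimizing over weights.

**Corollary 4.4.** *The set $\mathcal Y_q$ has a semidefinite representation of size polynomial in $r$ and $q$. For every convex loss $\mathcal L:\mathbb R^{n\times q}\to[0,\infty)$,*

$$
\inf_{Y\in\mathcal Y_q}\mathcal L(Y)=\sup_{\text{certificates}}\Big\{\inf_{Y\in\mathbb R^{n\times q}}\big[\mathcal L(Y)+\mathcal Q_N(Y)\big]-\mathcal Q_0(X)\Big\}. \tag{4}
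$$

We next turn from fitting to prediction. An unknown target $f\in\mathcal Y_1$ is observed on a nonempty set $S$ of nodes through labels $y\in\mathbb R^S$ with $\|y-f_S\|_2\le\sigma$, where $\sigma\ge0$. The learner knows $X$, the wiring and $\sigma$. Error is measured by $\|g\|_\omega^2=\sum_v\omega_vg_v^2$ for given weights $\omega\ge0$. This includes the mean error on a test set and the error at one node. The minimax error over all maps $\hat f:\mathbb R^S\to\mathbb R^n$ is

$$
R=\inf_{\hat f}\ \sup_{f\in\mathcal Y_1,\ \|y-f_S\|_2\le\sigma}\|\hat f(y)-f\|_\omega^2 .
$$

**Theorem 4.5 (Exact prediction error).** *In either setting,*

$$
R=\inf\big\{\mathcal Q_0(X)+\tau\sigma^2\big\}, \tag{5}
$$

*where the infimum runs over certificates and numbers $\tau\ge0$ satisfying*

$$
\|g\|_\omega^2\le\mathcal Q_N(g)+\tau\|g_S\|_2^2\qquad\text{for all }g\in\mathbb R^n. \tag{6}
$$

*For every such choice, the label propagation rule*

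$$
\hat f(y)\in\arg\min_g\ \mathcal Q_N(g)+\tau\|g_S-y\|_2^2 \tag{7}
$$

*has worst-case error at most $\mathcal Q_0(X)+\tau\sigma^2$.*

*If $\omega$ is supported on one node and the noise is instead $\mathcal N(0,\sigma^2I)$, the minimax expected error lies between $R/7$ and $R$.*

Although the targets come from deep nonlinear networks, rules that are linear in the labels are thus enough. They also have a familiar form. For large $c$, the matrix of $\mathcal Q_N$ equals $c(I-P')$ with $P'$ entrywise nonnegative. The optimality condition in Equation (7) is

$$
\hat f_v=(1-\alpha_v)(P'\hat f)_v+\alpha_vy_v,
$$

with $\alpha_v=\tau/(c+\tau)$ on $S$ and $\alpha_v=0$ elsewhere. This is the fixed-point equation of initial-residual propagation, applied to the labels. The operator $P'$ may depend on $X$, $S$, $\sigma$ and $\omega$, but not on the label values.

We now study large depth. For a subspace $\mathcal W$ of node or hyperedge signals, call two indices equivalent if every signal in $\mathcal W$ agrees on them. Let $[\mathcal W]$ be the space of all signals that are constant on the resulting classes. One round of color refinement is

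$$
\mathcal R(\mathcal W)=\big[B\,[A\mathcal W]\big].
$$

Set $\mathcal D_0=[\operatorname{col}X]$ and $\mathcal D_{l+1}=\mathcal R(\mathcal D_l)$. A plain layer does not retain a node's previous color, so this sequence need not increase. It nevertheless stabilizes.

**Proposition 4.6.** *For shared-incidence mean aggregation, there are $l_0$ and a $P$-invariant subspace $\mathcal D$ such that $\mathcal D_l=\mathcal D$ for all $l\ge l_0$.*

For $0<\mu\le1$, let $\mathcal U_\mu$ be spanned by the eigenvectors of $P$ in $\mathcal D$ with eigenvalue at least $\mu$. Since $\mathcal U_\mu=P\mathcal U_\mu\subseteq\mathcal R(\mathcal U_\mu)$ and $\mathcal R$ preserves inclusions, the spaces $\mathcal R^j(\mathcal U_\mu)$ increase to a limit

$$
\mathcal C_\mu=\bigcup_{j\ge1}\mathcal R^j(\mathcal U_\mu)\subseteq\mathcal D .
$$

For labels $y\in\{\pm1\}^S$ in which both signs occur, let

$$
\gamma_L(y)=\sup_f\min_{v\in S}y_vf_v
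$$

be the best margin of a plain admissible network of depth $L$. A subspace *resolves* $y$ if it contains a signal equal to $y$ on $S$. A *standard ReLU network* is a plain network with a one-layer ReLU encoder, one weight matrix and one ReLU after each aggregation, and a linear readout. All its weights have spectral norm at most one.

**Theorem 4.7 (What survives at depth).** *Assume shared-incidence mean aggregation on a connected hypergraph. Fix $0<\mu\le1$, and let $\nu$ be the largest eigenvalue of $P$ strictly below $\mu$, or zero if there is none.*

*(a) Every plain admissible network of depth $L>l_0$ satisfies*

$$
\operatorname{dist}(X^{(L)},\mathcal C_\mu)\le\nu^{L-l_0}\operatorname{dist}(X,\mathbb R\mathbf 1).
$$

*(b) For every $Y$ with columns in $\mathcal C_\mu$, there is $c>0$ such that, for all large $L$, a standard ReLU network of depth $L$ and hidden width at most $\max(n,m)$ outputs $c\mu^LY$. It needs no biases if $\mathbf 1$ is a column of $X$.*

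*(c) If $\mathcal D$ does not resolve $y$, then $\gamma_L(y)=0$ for $L\ge l_0$. Otherwise there is a largest positive eigenvalue $\lambda(y)$ for which $\mathcal C_{\lambda(y)}$ resolves $y$, and*

$$
\gamma_L(y)=\Theta\big(\lambda(y)^L\big)\qquad\text{as }L\to\infty .
$$

*The same rate holds within standard ReLU networks. The constants depend on $A$, $B$, $X$ and $y$.*

Allowing gain $s\ge1$ per layer multiplies the attainable outputs by $s^L$. Taking $\mu=1/s$ shows that $\mathcal C_{1/s}$ is exactly the collapse subspace at that budget. Every network approaches it exponentially, and every direction in it can be retained with a magnitude independent of depth. When $s\lambda_2<1$ it consists of the constants, which recovers the known collapse.

*Remark 4.8.* The theorem transfers to every connected shared-incidence operator in the homogeneous setting, provided $\psi$ is a column of $X$. Let $\Psi=\operatorname{diag}(\psi)$ and $\Psi_E=\operatorname{diag}(A\psi)$. Then $\Psi_E^{-1}A\Psi$ and $\lambda_1^{-1}\Psi^{-1}B\Psi_E$ form a shared-incidence mean aggregation. Homogeneous maps commute with positive row scalings, so $\lambda_1^{-l}\Psi^{-1}X^{(l)}$ evolves under this aggregation from an input with a constant column.

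Finally, initial residuals can preserve margin as well as energy. Let $\gamma_L^\alpha(y)$ be the best margin in Equation (1) with residual weight $\alpha$.

**Proposition 4.9.** *In either setting, for $0<\alpha<1$ and $L\ge1$,*

$$
\gamma_L^\alpha(y)^2\ge\alpha^2\sum_{k=0}^{L-1}(1-\alpha)^{2k}\gamma_k(y)^2 .
$$

## 5 EXAMPLES

Both examples use shared-incidence mean aggregation and distinct input rows. Then $\mathcal D_0=\mathbb R^n$, and every $\mathcal D_l$ contains the range of $P$. Hence $\mathcal D$ contains every eigenvector with positive eigenvalue.

### 5.1 A SINGLE TRANSITION

Suppose $\lambda_2>0$ has an eigenvector with distinct entries. Then $\mathcal C_{\lambda_2}=\mathbb R^n$. For $s\lambda_2<1$, every plain network collapses to the constants. For $s\lambda_2\ge1$, every signal can be retained, up to a fixed factor, at every large depth. Every labeling has rate $\lambda(y)=\lambda_2$, however poorly it agrees with the hyperedges. Linear networks at the same budget retain only eigenvectors with eigenvalue at least $1/s$.

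### 5.2 TWO TRANSITIONS ON A GRID

Return to the grid of Section 3, with at least two rows and two columns. Here $P$ is $p$ times the row average plus $1-p$ times the column average. Centered functions of the row index have eigenvalue $p$, and centered functions of the column index have eigenvalue $1-p$. All other nonleading eigenvalues vanish.

A function of the row index has the same mean on every column hyperedge. Refinement therefore never splits a row, and $\mathcal C_p$ consists of the functions of the row index. Row and column indices together identify a cell, so $\mathcal C_{1-p}=\mathbb R^n$.

Nonconstant labelings that are constant on rows thus have margin $\Theta(p^L)$. All other nonconstant labelings, including the checkerboard, have margin $\Theta((1-p)^L)$. A linear network outputs a row function plus a column function, which cannot separate a $2\times2$ checkerboard.

## 6 DISCUSSION AND FUTURE WORK

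A single energy gives a sufficient condition for collapse. For the networks considered here, the family of all compatible energies determines the attainable outputs, the best convex loss and the minimax prediction error. At large depth, the relevant energies measure variation within the classes of $\mathcal C_\mu$, and their decay rates depend on the labels being separated.

Several restrictions remain. The converse in Theorem 4.3 and the lower bound in Theorem 4.5 use general row maps or deep ReLU blocks. For networks with one ReLU per aggregation, tied weights, or weights forced toward the identity, certificates remain valid but need not be tight. Proposition 4.9 likewise does not constrain weights toward the identity. The semidefinite programs have polynomial size but would be expensive on large hypergraphs, and we make no claim that gradient descent reaches their optimum. The exact prediction formula concerns worst-case noise; for Gaussian noise we treat only one query node. Finally, attention makes the aggregation depend on the features, and we do not know whether a comparable duality holds there.

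## APPENDIX

## A PROOFS OF THE MAIN RESULTS

We first treat a single row map, then prove the results of Section 4 in order. A quadratic form is applied to a matrix by summing over its columns. For a stage with $p$ rows, let $\mathbb W=\mathbb R^p$ in the homogeneous setting and $\mathbb W=\mathbf 1^\perp$ in the mean setting. We write $F_+$ for entrywise ReLU.

**Lemma A.1.** *For matrices $U,F$ with $p$ rows, the following are equivalent: (i) $F=\phi(U)$ for an admissible $\phi$; (ii) $\mathcal Q(F)\le\mathcal Q(U)$ for every energy; (iii) for every $\varepsilon>0$, a ReLU block of gain at most $1+\varepsilon$ maps $U$ to $F$.*

In the mean setting, the equivalence of (i) and (ii) is the theorem of Kirszbraun (1934), and (iii) is a finite form of the universality theorems cited in Section 2.

*Proof.* If (i) holds, then $\|a\phi(u_i)-b\phi(u_j)\|\le\|au_i-bu_j\|$, by homogeneity or because $a=b$. This gives (ii). If (iii) holds, Arzelà–Ascoli gives a locally uniform subsequential limit of the blocks as $\varepsilon\to0$, and this limit satisfies (i).

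Assume (ii), and put $\theta=1/(1+\varepsilon)$. In this proof, $\succeq$ compares quadratic forms on $\mathbb W$. Identity channels are available in both settings: in the mean setting, add a large bias before ReLU and subtract it afterward. We use the following observation.

> (∗) If $GG^\top\succeq G'G'^\top$, a layer of spectral norm at most one maps $G$ to $G'$.

Indeed, $G^\top z\mapsto G'^\top z$, for $z\in\mathbb W$, is a well-defined linear contraction. Extend it by zero on the orthogonal complement of its domain and call it $\Theta^\top$. The columns of $G'-G\Theta$ are orthogonal to $\mathbb W$. They therefore vanish, or are constants supplied by a bias.

*Making the rows independent.* In the mean setting, (ii) shows that $u_i=u_j$ implies $f_i=f_j$, so we may discard repeated rows. In the homogeneous setting, $u_i=0$ implies $f_i=0$, and $u_i=tu_j$ with $t>0$ implies $f_i=tf_j$. We may thus discard zero rows and keep one row per ray.

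Let $t_i(x)=1$ in the mean setting and $t_i(x)=\langle x,u_i\rangle/\|u_i\|^2$ in the homogeneous setting. For large $K$, the functions

$$
g_i(x)=\big(t_i(x)-K\|x-t_i(x)u_i\|_1\big)_+
$$

satisfy $g_i(u_j)=\delta_{ij}$. Two ReLU layers compute them. Scale these layers down and run them beside identity channels that carry $\theta x$. With weights of norm at most one, this produces the features $[\theta U,\sqrt{2\kappa}\,I]$ for some $\kappa>0$.

*Choosing a path of Gram matrices.* Put $\Delta=\theta^2(UU^\top-FF^\top)$. In the mean setting, (ii) is equivalent to

$$
M_{ij}:=\tfrac12(\Delta_{ii}+\Delta_{jj})-\Delta_{ij}\ge0\quad\text{for all }i,j. \tag{8}
$$

In the homogeneous setting it is equivalent to

$$
\Delta_{ii}\ge0\quad\text{and}\quad M_{ij}:=\sqrt{\Delta_{ii}\Delta_{jj}}-\Delta_{ij}\ge0\quad\text{for all }i,j. \tag{9}
$$

In both cases $M$ has zero diagonal and $\Delta+M\succeq0$.

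For $\delta>0$, let $E$ have the columns $\sqrt{M_{ij}/\delta}\,(e_i-\delta e_j)$ for $i<j$. Then

$$
E_+E_+^\top-EE^\top=M-\delta D,\qquad D=\sum_{i<j}M_{ij}e_je_j^\top .
$$

Choose $\delta$ with $\delta D\preceq\kappa I$. For $0\le t\le1$, define

$$
\Sigma_t=\theta^2UU^\top+2\kappa I+t(M-\delta D).
$$

Since $M\succeq-\Delta$,

$$
\Sigma_t\succeq(1-t)\theta^2UU^\top+t\theta^2FF^\top+\kappa I. \tag{10}
$$

*Following the path.* Choose an integer $J\ge1$ with $EE^\top/J\preceq\kappa I$. Suppose the current Gram matrix agrees with $\Sigma_t$ on $\mathbb W$, as it does for $t=0$. By (10), $\Sigma_t-EE^\top/J$ agrees on $\mathbb W$ with $GG^\top$ for some $G$. By (∗), one layer maps the current features to $[E/\sqrt J,\,G]$. Applying ReLU to the first block gives a Gram matrix that agrees with $\Sigma_{t+1/J}$.

After $J$ layers we reach $\Sigma_1\succeq\theta^2FF^\top$. By (∗), a final layer of norm at most $1/\theta$ produces $F$. □

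We use the following form of the Lagrange multiplier theorem (Luenberger, 1969, Section 8.3).

> **Multiplier rule.** Let $\mathcal K$ be convex, let $c$ be linear, and let $z\mapsto\mathcal M_z$ be an affine map into quadratic forms on a finite-dimensional space. Suppose $\mathcal M_z$ is positive definite for some $z\in\mathcal K$, and that $\rho=\inf\{c(z):z\in\mathcal K,\ \mathcal M_z\succeq0\}$ is finite. Then there is a matrix $\mathbf F$, with columns in that space, such that $c(z)-\mathcal M_z(\mathbf F)\ge\rho$ for all $z\in\mathcal K$.

Here $\mathbf F\mathbf F^\top$ is the positive semidefinite multiplier.

For any sequence of energies $\mathcal Q$, let $\mathcal S_{\mathcal Q}(x_0,\dots,x_{N-1})$ be the right side of (3) minus its left side. In the mean setting, adding a constant to any $x_j$ does not change $\mathcal S_{\mathcal Q}$. In both settings, $\mathcal Q$ is therefore a certificate exactly when $\mathcal S_{\mathcal Q}\succeq0$ on $\mathbb W_0\times\dots\times\mathbb W_{N-1}$.

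Let $\mathcal J(x)$ be the squared norm of the orthogonal projection of $x$ onto $\mathbb W$. This is an energy: it equals $\sum_ix_i^2$ or $p^{-1}\sum_{i<j}(x_i-x_j)^2$.

**Lemma A.2.** *There is a certificate $\mathcal Q^\circ$ with $\mathcal Q_N^\circ=\mathcal J$ for which $\mathcal S_{\mathcal Q^\circ}$ is positive definite on $\mathbb W_0\times\dots\times\mathbb W_{N-1}$.*

*Proof.* The matrices $T_{kj}$ are fixed, and they preserve constants in the mean setting. Hence, for some $K>0$,

$$
\mathcal J\Big(\sum_{j<k}T_{kj}x_j\Big)\le K\sum_{j<k}\mathcal J(x_j)\qquad\text{for all }k\ge1. \tag{11}
$$

Take $\mathcal Q_k^\circ=\beta^{N-k}\mathcal J$ with $\beta=2K+1$. Since $K\sum_{k>j}\beta^{N-k}\le\beta^{N-j}/2$, the left side of (3) is at most half its right side. □

**Proof of Theorem 4.3.** *(i) implies (ii).* Sum $\mathcal Q_k(F_k)\le\mathcal Q_k(U_k)$ over $k=0,\dots,N$ and apply (3) to each channel. The intermediate terms cancel, leaving $\mathcal Q_N(Y)\le\mathcal Q_0(X)$.

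*(ii) implies (i).* Apply the multiplier rule to the cone of all sequences of energies, with $\mathcal M=\mathcal S_{\mathcal Q}$ and $c=\mathcal Q_0(X)-\mathcal Q_N(Y)$. Lemma A.2 gives strict feasibility, and (ii) gives $\rho=0$.

Split the multiplier into blocks $F_0,\dots,F_{N-1}$. Set $F_N=Y$ and define $U_k$ by the linear formulas in (2). The conclusion of the rule becomes

$$
\sum_{k=0}^N\big[\mathcal Q_k(U_k)-\mathcal Q_k(F_k)\big]\ge0
$$

for every sequence of energies, whether or not it is a certificate. Choosing only one $\mathcal Q_k$ nonzero verifies condition (ii) of Lemma A.1 at stage $k$. Hence admissible maps with $F_k=\phi_k(U_k)$ exist.

*(i) implies (iii).* Pad $F_0,\dots,F_{N-1}$ and $U_1,\dots,U_N$ to a common width. Consider the $O(r^2)$ subspaces spanned by two rows of one of these matrices. By the lemma of Johnson & Lindenstrauss (1984), some linear map $\Gamma$ into $O(\varepsilon^{-2}\log r)$ dimensions preserves squared norms on all of them within a factor $1\pm\varepsilon/4$. It suffices to apply that lemma, with a smaller constant multiple of $\varepsilon$, to an orthonormal basis of each subspace and to the sum of its basis vectors.

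Replace $F_k$ by $F_k\Gamma$ for $k<N$. This replaces $U_k$ by $U_k\Gamma$ for $k\ge1$. Every energy inequality at every stage now holds up to the factor

$$
b^2=\frac{1+\varepsilon/4}{1-\varepsilon/4}<(1+\varepsilon)^2 .
$$

Apply Lemma A.1 with the stage input multiplied by $b$, and absorb $b$ into the first weight.

*(iii) implies (ii).* For a network as in (iii), the summation in the first step gives

$$
\mathcal Q_N(Y)\le\mathcal Q_0(X)+3\varepsilon\sum_{k=0}^N\mathcal Q_k(U_k).
$$

Each $\mathcal Q_k$ is at most a constant times $\mathcal J$. Equation (11) and $\mathcal J(F_k)\le4\mathcal J(U_k)$ therefore bound the last sum independently of $\varepsilon$. Let $\varepsilon\to0$. □

**Proof of Corollary 4.4.** Use the Gram matrix $G\succeq0$ of the stacked $F_0,\dots,F_N$ as a variable. Each $\Delta=U_kU_k^\top-F_kF_k^\top$ is affine in $G$. Condition (8) is linear. Condition (9) says that

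$$
\begin{pmatrix}\Delta_{ii}&t_{ij}\\ t_{ij}&\Delta_{jj}\end{pmatrix}\succeq0\quad\text{for some }t_{ij}\ge\Delta_{ij}.
$$

Add the constraint $G_{NN}\succeq YY^\top$, which is a linear matrix inequality by the Schur complement. It implies $\mathcal Q(Y)\le\mathcal Q(F_N)$ for every energy. By Lemma A.1, the feasible values of $Y$ are exactly $\mathcal Y_q$.

For (4), put $\Phi(Y,\mathcal Q)=\mathcal L(Y)+\mathcal Q_N(Y)-\mathcal Q_0(X)$, and let $\rho$ be the right side. Theorem 4.3 gives $\rho\le\inf_{\mathcal Y_q}\mathcal L<\infty$. In the mean setting, replace $\mathcal L$ by its infimum over constant shifts and restrict $Y$ to columns in $\mathbb W$. This changes neither side of (4), and the loss remains finite and convex. In both settings, $\Phi(\cdot,\mathcal Q^\circ)$ now has compact sublevel sets.

Take finitely many certificates, including $\mathcal Q^\circ$. The minimax theorem of Sion (1958), applied to their compact convex hull, gives $\inf_Y\max_i\Phi(Y,\mathcal Q^i)\le\rho$. The infimum is attained. The closed sets $\{Y:\Phi(Y,\mathcal Q)\le\rho\}$ thus have the finite intersection property, and one of them is compact. They have a common point $Y$.

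Certificates form a cone, so $\mathcal Q_N(Y)\le\mathcal Q_0(X)$ for all of them, and $\mathcal L(Y)\le\rho$. Theorem 4.3 gives $Y\in\mathcal Y_q$. □

**Proof of Theorem 4.5.** Let $\rho$ be the right side of (5).

*Upper bound.* Let $O(g)$ be the objective in (7). It is a nonnegative quadratic function, so it has a minimizer $\hat f$. With $e=f-\hat f$, expansion about the minimizer gives

$$
O(f)=O(\hat f)+\mathcal Q_N(e)+\tau\|e_S\|^2 .
$$

By (6) and Theorem 4.3, $\|e\|_\omega^2\le O(f)\le\mathcal Q_0(X)+\tau\sigma^2$. Hence $R\le\rho$.

*Lower bound.* Apply the multiplier rule to pairs $(\mathcal Q,\tau)$, where $\mathcal Q$ is any sequence of energies and $\tau\ge0$. Take $c=\mathcal Q_0(X)+\tau\sigma^2$ and

$$
\mathcal M=\mathcal S_{\mathcal Q}(x_0,\dots,x_{N-1})+\mathcal Q_N(x_N)+\tau\|(x_N)_S\|^2-\|x_N\|_\omega^2
$$

on $\mathbb W_0\times\dots\times\mathbb W_{N-1}\times\mathbb R^n$. The condition $\mathcal M\succeq0$ is equivalent to (3) and (6). A large multiple of $(\mathcal Q^\circ,1)$ is strictly feasible, because $S\ne\emptyset$ makes $\mathcal J(x)+\|x_S\|^2$ positive definite. We obtain $F_0,\dots,F_N$ such that

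$$
\sum_{k=0}^N\big[\mathcal Q_k(U_k)-\mathcal Q_k(F_k)\big]+\tau\big(\sigma^2-\|(F_N)_S\|_F^2\big)+\|F_N\|_\omega^2\ge\rho
$$

for all $(\mathcal Q,\tau)$.

Each $\mathcal Q_k$ and $\tau$ can be scaled independently. Every bracket is therefore nonnegative, and $\|(F_N)_S\|_F\le\sigma$. Setting all variables to zero gives $\|F_N\|_\omega^2\ge\rho$. By Lemma A.1, $F_N$ is the output of an admissible network.

This output may have many channels. Let $f_v$ be the Euclidean norm of its row $v$. The maps $x\mapsto\pm\|x\|$ are admissible, so $\pm f\in\mathcal Y_1$. Moreover, $\|f_S\|\le\sigma$ and $\|f\|_\omega^2\ge\rho$. Both targets are consistent with $y=0$. Any prediction $g$ satisfies

$$
\|g-f\|_\omega^2+\|g+f\|_\omega^2\ge2\rho,
$$

so $R\ge\rho$.

*Gaussian noise.* Normalize $\omega$ to be the indicator of a node $v$. The minimum-norm solution of (7) is linear in $y$, say $\hat f_v=\langle a,y\rangle$. The upper bound above gives, for every target $f$,

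$$
\big(|\langle a,f_S\rangle-f_v|+\sigma\|a\|\big)^2\le\mathcal Q_0(X)+\tau\sigma^2 .
$$

The left side dominates the squared bias plus the variance. The Gaussian minimax error is thus at most $R$.

For the two targets $\pm f$ constructed above, $\|f_S\|\le\sigma$. Any test between them has average error probability at least $\Pr(\mathcal N(0,1)>1)>1/7$. Using the sign of the prediction as a test, each error costs at least $f_v^2\ge R$. □

**Proof of Proposition 4.6.** Each $\mathcal D_l$ is determined by a partition of the nodes, so the sequence is eventually periodic. Let $p$ be a period, and take $l$ in the periodic range.

Since $P\mathcal D_j\subseteq\mathcal D_{j+1}$ for all $j$, the space $\mathcal D_l$ is invariant under $P^p$. The matrix $P$ is diagonalizable with nonnegative eigenvalues, so it is a polynomial in $P^p$. Thus $\mathcal D_l$ is $P$-invariant.

Let $x\in B[A\mathcal D_l]$. Then $x\in\mathcal D_{l+1}$, so $P^{p-1}x\in\mathcal D_{l+p}=\mathcal D_l$. Adjointness gives $\operatorname{range}B=\operatorname{range}P$. Choose a polynomial $h$ with $h(t)t^{p-1}=1$ at every positive eigenvalue. Then $x=h(P)P^{p-1}x\in\mathcal D_l$.

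Consequently $\mathcal D_{l+1}\subseteq\mathcal D_l$ throughout the periodic range, and periodicity forces equality. □

**Proof of Theorem 4.7.** All signal norms and inner products carry the weights that make $A$ and $B$ adjoint. Write $\pi$ for the node weights.

*Part (a).* Put $\mathcal C=\mathcal C_\mu$, $\mathcal C'=[A\mathcal C]$ and $\mathcal D'=[A\mathcal D]$. Since $\mathcal R$ fixes $\mathcal C$ and $\mathcal D$,

$$
A\mathcal C\subseteq\mathcal C'\subseteq\mathcal D',\qquad B\mathcal C'\subseteq\mathcal C,\qquad B\mathcal D'\subseteq\mathcal D .
$$

If $x\in\mathcal D\cap\mathcal C^\perp$, then $x\perp\mathcal U_\mu$. Expanding in an orthonormal eigenbasis of $\mathcal D$ gives

$$
\|Ax\|^2=\langle x,Px\rangle\le\nu\|x\|^2 .
$$

If $z\in\mathcal D'\cap\mathcal C'^\perp$, adjointness gives $Bz\in\mathcal D\cap\mathcal C^\perp$. Therefore

$$
\|Bz\|^2=\langle z,ABz\rangle\le\sqrt\nu\,\|z\|\,\|Bz\| .
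$$

By orthogonal decomposition, all $x\in\mathcal D$ and $z\in\mathcal D'$ satisfy

$$
\operatorname{dist}(Ax,\mathcal C')\le\sqrt\nu\operatorname{dist}(x,\mathcal C),\qquad \operatorname{dist}(Bz,\mathcal C)\le\sqrt\nu\operatorname{dist}(z,\mathcal C'). \tag{12}
$$

Summing over the classes $K$ of $\mathcal C$,

$$
\operatorname{dist}(F,\mathcal C)^2=\sum_K\frac1{2\pi(K)}\sum_{u,v\in K}\pi_u\pi_v\|f_u-f_v\|^2 .
$$

This is an energy, so row maps do not increase it. The same holds for $\mathcal C'$ and for the constants.

Row maps send equal rows to equal rows. By induction, the columns of $X^{(l)}$ lie in $\mathcal D_l$ and those of $Z^{(l)}$ lie in $[A\mathcal D_l]$. From layer $l_0$ onward, (12) therefore contracts the distance to $\mathcal C$ by $\nu$ per layer. Before that, the distance to the constants does not increase, since $A$ and $B$ preserve constants and have norm one. As $\mathbf 1\in\mathcal C$, part (a) follows.

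*Part (b).* If $\mathbf 1\in\operatorname{col}U$, some $\Theta$ satisfies $\operatorname{col}(U\Theta)_+=[\operatorname{col}U]$. To see this, choose $g\in\operatorname{col}U$ that separates all distinct rows of $U$, with values $t_1<\dots<t_p$. The vectors $\mathbf 1$ and $(g-t_j\mathbf 1)_+$, for $j<p$, form a triangular basis of $[\operatorname{col}U]$.

One bias-free standard layer can thus turn any column space $\mathcal W\ni\mathbf 1$ into $\mathcal R(\mathcal W)$, using width at most $\max(n,m)$. We build the network in three phases and normalize its weights at the end.

1. *Encoding.* The encoder produces the column space $\mathcal D_0$, using a bias only if $\mathbf 1\notin\operatorname{col}X$. The next $l_0$ layers produce $\mathcal D$.

2. *Transport.* Choose an eigenbasis $w_1=\mathbf 1,w_2,\dots,w_p$ of $\mathcal U_\mu$ with entries in $[-1,1]$ and eigenvalues $\mu_i\in[\mu,1]$. Set
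$$
K_t=[\mathbf 1+\mu_1^tw_1,\ \dots,\ \mathbf 1+\mu_p^tw_p].
$$
These matrices are nonnegative, and $PK_t=K_{t+1}$. A fixed weight matrix converts $X^{(l_0)}$ to $K_0$. Use it as the next weight and use identity weights afterward. ReLU then changes nothing, so $t\ge1$ layers produce $K_t$.

3. *Decoding.* Subtract half of the first column of $K_t$ from column $i$, and multiply the result by $(\mu/\mu_i)^t$. This defines a matrix $\Theta_t$ with
$$
K_t\Theta_t=\mu^t[w_1,\dots,w_p],\qquad\|\Theta_t\|_2\le1+\sqrt p/2 .
$$
Choose $j_0\ge1$ with $\mathcal R^{j_0}(\mathcal U_\mu)=\mathcal C_\mu$. A fixed bias-free network with $j_0$ layers and a linear readout maps $[w_1,\dots,w_p]$ to $Y$. Merge $\Theta_t$ into its first weight. By homogeneity, the output is $\mu^tY$.

The total depth is $L=l_0+t+j_0$. Only a bounded number of weights differ from the identity, and their norms are bounded independently of $t$. Divide each by such a bound, scaling the encoder's bias with its weight. This gives a standard ReLU network with output $c\mu^LY$.

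*Part (c).* For $L\ge l_0$, every output lies in $\mathcal D$. If $\mathcal D$ does not resolve $y$, two oppositely labeled nodes always receive the same value, so $\gamma_L(y)=0$.

Otherwise, let $\mu$ be the smallest positive eigenvalue. Then

$$
\mathcal U_\mu=\mathcal D\cap\operatorname{range}P\supseteq B[A\mathcal D],
$$

so $\mathcal C_\mu\supseteq[\mathcal U_\mu]\supseteq\mathcal D$. Hence $\lambda(y)$ exists. Connectedness gives $\mathcal C_1=\mathbb R\mathbf 1$, so $\lambda(y)<1$. Part (b) with $\mu=\lambda(y)$ proves the lower bound.

For the upper bound, let $\mu$ be the next eigenvalue above $\lambda(y)$, so that $\nu=\lambda(y)$. Some class of $\mathcal C_\mu$ contains two oppositely labeled nodes. An output $f$ with margin $\gamma>0$ therefore satisfies

$$
\operatorname{dist}(f,\mathcal C_\mu)^2\ge2\gamma^2\min_v\pi_v .
$$

Part (a) completes the proof. □

**Proof of Proposition 4.9.** For each $k<L$, take a plain network of depth $k$ with scalar output $f^{[k]}$. Depth zero means an encoder alone. We run these networks in disjoint channel blocks of one residual network.

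Let $\phi_0$ be the identity, and reserve the first $d$ channels for the residual. All hyperedge maps return zero in these channels, so every node map receives $\alpha X$ there.

The node map that produces $X^{(L-k)}$ applies the encoder of network $k$ to the reserved channels and writes the result to block $k$. Later maps apply the remaining stages of network $k$ to that block. Whenever the input of one of its maps $\phi$ carries a scale factor $c=\alpha(1-\alpha)^j$, use $x\mapsto c\,\phi(x/c)$, which is admissible. At each stage these maps act on disjoint input blocks and write to disjoint output blocks, so the combined map is admissible.

At depth $L$, block $k$ holds $\alpha(1-\alpha)^kf^{[k]}$. Composing the last map with a nonnegative unit vector $w$ gives the output

$$
\alpha\sum_{k<L}w_k(1-\alpha)^kf^{[k]} .
$$

Taking suprema over the plain networks yields $\gamma_L^\alpha(y)\ge\alpha\sum_{k<L}w_k(1-\alpha)^k\gamma_k(y)$. Each $\gamma_k(y)$ is nonnegative, so maximizing over $w$ proves the claim. □
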